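# Time stepping on the sketched Stiefel manifold and the drift of the nearest $S^\top S$-orthogonal matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palitta and Simoncini have proposed replacing the Stiefel manifold, in time integration, by the set of $S^\top S$-orthogonal matrices, where $S$ is an $\varepsilon$-subspace embedding. We determine how accurately a linear orthogonal flow can be followed in this way. Along a trajectory of length $L$ with $n$ columns, projection onto the nearest $S^\top S$-orthogonal matrix accumulates an error of order $\varepsilon+\varepsilon^2L$, however small the steps are. To first order, the only normalizations that avoid such a drift are QR factorizations in a fixed basis. A quantitative form of this fact shows that every deterministic normalization eventually has worst-case error of order at least $\min\{1,\varepsilon\log n\}$. Drawing the basis once at random reduces the error to $O(\varepsilon\log(2+n^{-1}\log L))$, and we prove a matching lower bound for all randomized normalizations.

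## 1 Introduction

This paper starts from a suggestion of Palitta and Simoncini [14]. Given a full rank matrix $A\in\mathbb R^{m\times n}$ and a sketching matrix $S$, they call $Q$ *$S^\top S$-orthogonal* if $Q^\top S^\top SQ=I$. From their $S^\top S$-SVD $A=W\Theta V^\top$ they deduce that

$$P=WV^\top=A(A^\top S^\top SA)^{-1/2}\tag{1}$$

is nearest to $A$, in the sketched norms, among the $S^\top S$-orthogonal bases of $\mathrm{Range}(A)$. They also propose the set of $S^\top S$-orthogonal matrices, the sketched Stiefel manifold, as a cheap substitute for the Stiefel manifold in the solution of differential equations.

Suppose that a computed solution is returned to this manifold after every step. How far does it move from the true solution, and which way of returning it is best? We answer these questions for the model problem

$$\dot Y=B(t)Y,\qquad B(t)^\top=-B(t),\qquad Y(0)^\top Y(0)=I_n.\tag{2}$$

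Without sketching, one may project with the QR factorization [5] or with the polar factor, whose optimality was used by D. J. Higham [9] to bound the global error. Both work because the true solution lies on the manifold, so that the projection only corrects the local error. The true solution does not lie on the *sketched* manifold. The projection then acts even if the time steps are exact, and its effects may add up. The bound $\|Q^\top Q-I\|_2\le\varepsilon/(1-\varepsilon)$ in [14] does not detect this, since it is invariant under rotations of the columns.

We compare all normalization rules that use only the sketched Gram matrix of the current iterate. Let $\varepsilon$ be the distortion of $S$ and $L$ the length of the trajectory. Up to absolute constants, the worst-case errors are as follows.

| Normalization | Error |
|---|---|
| nearest matrix (1) | $\min\{1,\ \varepsilon+\varepsilon^2L\}$ |
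| best deterministic rule, for $L\ge n^{C}/\varepsilon$ | $\min\{1,\ \varepsilon\log n\}$ |
| best randomized rule, for $\varepsilon\ge2^{-n}$ | $\min\{1,\ \varepsilon\log n,\ \varepsilon\log(2+n^{-1}\log L)\}$ |

The second line is attained by the sketched QR factorization of Balabanov and Grigori [1]. The third is attained by the same factorization after one random rotation of the initial columns. In particular, this modification keeps the expected error at $O(\varepsilon)$ up to length $e^n$, for every kind of embedding.

Some of the ingredients are classical. A product of positive definite matrices has a nontrivial polar factor, known in physics as the Wigner rotation [15]. The factor $\log n$ is the norm of triangular truncation [12], and the upper bound in the second line is essentially the Cholesky perturbation bound of Edelman and Mascarenhas [6]. The exact case of our rigidity theorem belongs to the Lie theory surrounding the Iwasawa decomposition [8]. More recently, sketch-orthonormal bases have been renormalized by QR in eigensolvers [4], and sketches have been used for optimization under orthogonality constraints [7]. We know of no earlier analysis of the accumulated error. The drift estimates, the bound for the randomized rule, the quantitative rigidity theorem and the lower bounds over all rules appear to be new.

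Section 2 sets up the problem. Sections 3 and 4 analyze the nearest matrix and the QR rules. Section 5 contains the rigidity theorem, which section 6 uses to prove optimality. Section 7 concludes.

*Notation.* We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $[a,b]=ab-ba$, and $e_{ij}$ for the matrix units. The matrix $\mathcal T(E)$ is the upper triangular part of $E$ with its diagonal halved. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Throughout, $n\ge2$, $0<\varepsilon\le1/2$, $L\ge1$, and arithmetic is exact.

## 2 Subspace embeddings and normalization rules

A matrix $S$ is an *$\varepsilon$-embedding* of a subspace if $(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2$ for all $v$ in it. As in [14], this is the only property of $S$ that we assume.

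**Definition 1.** A *normalization rule* is a map $\rho$ from the positive definite $n\times n$ matrices to $\mathbb R^{n\times n}$ that is differentiable at $I$ and satisfies $\rho(I)=I$ and $\rho(\Gamma)^\top\Gamma\rho(\Gamma)=I$. A *randomized rule* is a rule drawn at random once, independently of the problem.

The nearest matrix (1) corresponds to $\rho_P(\Gamma)=\Gamma^{-1/2}$. Sketched QR corresponds to $\rho_{QR}(\Gamma)=R^{-1}$, where $\Gamma=R^\top R$ is the Cholesky factorization. Block and weighted variants are rules too.

To isolate the effect of normalization, we advance (2) by its exact propagators.

**Definition 2.** A *problem of length $L$* consists of $S\in\mathbb R^{s\times m}$, a matrix $Y_0\in\mathbb R^{m\times n}$ with orthonormal columns, and orthogonal $m\times m$ matrices $\Phi_1,\dots,\Phi_N$. With $Y_j=\Phi_jY_{j-1}$, we require that $\sum_j\|Y_j-Y_{j-1}\|_2\le L$ and that $S$ be an $\varepsilon$-embedding of each $\mathrm{Range}([Y_{j-1}\ \ Y_j])$. The integers $s,m,N$ are arbitrary.

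The normalized scheme is

$$A_0=Y_0,\qquad A_j=\Phi_jQ_{j-1},\qquad Q_j=A_j\,\rho(A_j^\top S^\top SA_j).$$

Its worst-case error is

$$\mathcal E(\rho,L)=\sup\ \mathbb E\max_j\|Q_j-Y_j\|_2,$$

where the supremum is over problems of length $L$ and the expectation is over the rule.

Set $G_j=Y_j^\top S^\top SY_j$. By induction, $Q_j=Y_jX_j$, where

$$X_0=\rho(G_0),\qquad X_j=X_{j-1}\,\rho(X_{j-1}^\top G_jX_{j-1}),\qquad X_j^\top G_jX_j=I.\tag{3}$$

The error at step $j$ is therefore $\|X_j-I\|_2$. The compression of $S^\top S-I$ to $\mathrm{Range}([Y_{j-1}\ \ Y_j])$ has norm at most $\varepsilon$, so

$$\|G_j-I\|_2\le\varepsilon,\qquad \sum_j\|G_j-G_{j-1}\|_2\le2\varepsilon L.\tag{4}$$

The singular values of $X_j$ are those of $G_j^{-1/2}$. Taking $S=\sqrt{1-\varepsilon}\,I$ for the lower bound, we find that every rule satisfies

$$\varepsilon/2\le\mathcal E(\rho,L)\le3.\tag{5}$$

We will also use the inequality [10, Theorem 6.2]

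$$\|\Gamma^{1/2}-\Gamma'^{1/2}\|_2\le\|\Gamma-\Gamma'\|_2/\sqrt2\qquad\text{for }\Gamma,\Gamma'\succeq I/2.\tag{6}$$

**Remark 1.** Like the classical projection methods, a rule has no memory. A method that stored $X_j$ could undo all the normalizations, which amounts to not projecting.

## 3 The drift of the nearest $S^\top S$-orthogonal matrix

Adding up the sizes of the corrections gives an error bound $O(\varepsilon L)$. For the nearest matrix, the first order terms cancel.

**Theorem 1.** $\mathcal E(\rho_P,L)\le\varepsilon+6\varepsilon^2L$.

*Proof.* Write $X_j=G_j^{-1/2}O_j$ with $O_j$ orthogonal. By (3), $O_0=I$ and $O_j=U_jO_{j-1}$, where $U_j$ is the orthogonal factor in the polar decomposition

$$M:=G_j^{1/2}G_{j-1}^{-1/2}=U_jH.$$

We locate the eigenvalues of $U_j$ as in [11]. If $U_jx=e^{\mathrm i\vartheta}x$ with $\|x\|=1$, then $x^*Mx=e^{\mathrm i\vartheta}x^*Hx$, so $\vartheta=\arg x^*Mx$. Since $\|M-I\|_2\le\sqrt3-1$, we have $\mathrm{Re}\,x^*Mx\ge1/4$. Hence

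$$\|U_j-I\|_2\le\max|\tan\vartheta|\le2\|M-M^\top\|_2.$$

Now $M-M^\top=[G_j^{1/2}-G_{j-1}^{1/2},\,G_{j-1}^{-1/2}-I]$ and $\|G_{j-1}^{-1/2}-I\|_2\le\varepsilon$. By (6),

$$\|U_j-I\|_2\le2\sqrt2\,\varepsilon\|G_j-G_{j-1}\|_2.$$

Summing and using (4) gives $\|O_j-I\|_2\le6\varepsilon^2L$. Finally, $X_j-I=(G_j^{-1/2}-I)O_j+(O_j-I)$. $\square$

### 3.1 On the sharpness of the bound

The term $\varepsilon^2L$ already occurs for harmonic oscillators.

**Example 1.** Let $n$ be even, $J_2=e_{12}-e_{21}\in\mathbb R^{2\times2}$ and $J=I_{n/2}\otimes J_2$. Take $B=Y_0JY_0^\top$ in (2), so that $Y(t)=Y_0e^{tJ}$. Let $S$ be any $\varepsilon$-embedding of $\mathrm{Range}(Y_0)$, and put $G=G_0$.

With step size $h$, the scheme gives $Q_j=Y_0G^{-1/2}U^j$, where $U$ is the orthogonal polar factor of $G^{1/2}e^{hJ}G^{-1/2}$. We have $U=I+h\Omega+O(h^2)$, where $\Omega$ is the skew-symmetric part of $G^{1/2}JG^{-1/2}$. As $h\to0$, the computed solution thus converges to $Y_0G^{-1/2}e^{t\Omega}$.

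All the true frequencies equal 1, while the largest computed frequency is $\omega=\|\Omega\|_2\le\sqrt3$. Let $g_i$ be the eigenvalues of $G$, and let $\hat J$ represent $J$ in an orthonormal eigenbasis of $G$. Then

$$\omega\ge\frac{\langle J,\Omega\rangle}{n}=\frac1n\sum_{i,l}\hat J_{il}^2\,\frac{g_i+g_l}{2\sqrt{g_ig_l}}\ge1+\frac{\|[G,J]\|_F^2}{18n}.\tag{7}$$

At times $t\in2\pi\mathbb Z$ the error is at least $|e^{\mathrm it(\omega-1)}-1|-\varepsilon$. For $L\ge2\pi$, its maximum on $[0,L]$ is therefore at least

$$c\min\{1,(\omega-1)L\}-\varepsilon.\tag{8}$$

A random sketch does not remove this effect. If $S$ has independent $N(0,1/s)$ entries, then $\mathbb E\|[G,J]\|_F^2=2n(n+2)/s$. The last term of (7) then has mean of order $n/s$, the order of the squared distortion.

For $n=2$ and $G=\mathrm{diag}(3/2,1/2)$, we get $\omega=2/\sqrt3$. The computed and true solutions are in opposite phase after fewer than four revolutions. $\diamond$

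**Corollary 1.** $\mathcal E(\rho_P,L)\asymp\min\{1,\varepsilon+\varepsilon^2L\}$.

*Proof.* The upper bound follows from Theorem 1 and (5). For the lower bound, take $G=I_{n/2}\otimes\mathrm{diag}(1+\varepsilon,1-\varepsilon)$ in Example 1. Then $\|[G,J]\|_F^2=4n\varepsilon^2$, and we combine (7) and (8) with (5). If $L<2\pi$, then (5) alone suffices. For odd $n$, append a decoupled stationary column. $\square$

## 4 Sketched QR in a random basis

For an orthogonal $Z\in\mathbb R^{n\times n}$, define

$$\rho_Z(\Gamma)=Z\,\rho_{QR}(Z^\top\Gamma Z)\,Z^\top.$$

To apply this rule, one starts from $Y_0Z$, performs sketched QR after each step, and multiplies by $Z^\top$ when output is required. The cost per step is that of sketched QR.

The upper triangular matrices with positive diagonal form a group. By (3) and uniqueness of the Cholesky factor,

$$X_j=\rho_Z(G_j).\tag{9}$$

Nothing accumulates, and it remains to bound the largest value of $\|\rho_Z(G_j)-I\|_2$. For this we need a perturbation bound involving two norms. The partition in its proof is the device of Christ and Kiselev [3].

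**Lemma 1.** If $G,G'\succeq I/2$, then for every integer $k\ge1$,

$$\|\rho_{QR}(G)-\rho_{QR}(G')\|_2\le C\log(2k)\|G-G'\|_2+Ck^{-1/2}\|G-G'\|_F.$$

*Proof.* Along the segment from $G$ to $G'$, the matrix $X=\rho_{QR}(G(t))$ satisfies $\|X\|_2\le\sqrt2$. Differentiating $X^\top G(t)X=I$ gives $\dot X=-X\,\mathcal T(X^\top\dot GX)$. It therefore suffices to prove

$$|x^\top\mathcal T(E)y|\le C\log(2k)\|E\|_2+k^{-1/2}\|E\|_F$$

for unit vectors $x,y$. The diagonal of $E$ contributes at most $\|E\|_2$.

For $r=1,\dots,k$, mark the first index $i$ at which $x_1^2+\dots+x_i^2\ge r/k$. The marked singletons and the intervals between them partition $\{1,\dots,n\}$ into $p\le2k+1$ intervals. Each unmarked interval $\mathcal I$ has $\|x_{\mathcal I}\|^2\le1/k$.

Consider the strictly block upper triangular part of $E$ for this partition. By repeated bisection it is a sum of $\lceil\log_2p\rceil$ matrices, each consisting of submatrices of $E$ in disjoint rows and columns. Its norm is at most $\lceil\log_2p\rceil\|E\|_2$. The remaining entries lie in the unmarked diagonal blocks and contribute at most

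$$\sum_{\mathcal I}k^{-1/2}\|E_{\mathcal I\mathcal I}\|_F\|y_{\mathcal I}\|\le k^{-1/2}\|E\|_F.\qquad\square$$

We also need concentration of measure [13, Theorem 5.17]. If $Z$ is Haar distributed on $SO(n)$, $n\ge3$, and $f$ is $\lambda$-Lipschitz in the Frobenius norm, then

$$\Pr\{|f(Z)-\mathbb Ef|>u\}\le2e^{-cnu^2/\lambda^2}.\tag{10}$$

**Theorem 2.** For every fixed $Z$, we have $\mathcal E(\rho_Z,L)\le C\varepsilon\log n$. If $Z$ is Haar distributed on $SO(n)$, then also

$$\mathcal E(\rho_Z,L)\le C\varepsilon\log(2+n^{-1}\log L).$$

*Proof.* Lemma 1 with $k=n$ shows that $\rho_{QR}$ is $C\log n$-Lipschitz in the spectral norm on $\{G\succeq I/2\}$. With (9), this proves the first claim, and also the second for $n=2$. Let $n\ge3$.

Fix $G$ with $\|G-I\|_2\le\varepsilon$, and put $F(Z)=\rho_{QR}(Z^\top GZ)$. The matrix $Z^\top GZ-Z'^\top GZ'$ has spectral norm at most $2\varepsilon$ and Frobenius norm at most $2\varepsilon\|Z-Z'\|_F$. By Lemma 1 with $k=1$, the function $x^\top F(Z)y$ is $C\varepsilon$-Lipschitz for unit $x,y$. Applying (10) to all pairs in a $1/4$-net of the sphere with at most $9^n$ points gives

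$$\mathbb E\|F-\mathbb EF\|_2\le C\varepsilon.$$

If $\Sigma$ is a diagonal sign matrix with determinant 1, then $Z\Sigma$ has the law of $Z$, and $F(Z\Sigma)=\Sigma F(Z)\Sigma$. Since $n\ge3$, this forces $\mathbb EF$ to be diagonal. The diagonal entries of $F$ are its eigenvalues, so they lie between $(1+\varepsilon)^{-1/2}$ and $(1-\varepsilon)^{-1/2}$. Hence $\mathbb E\|F-I\|_2\le C\varepsilon$.

By Markov's inequality, $\|F-I\|_2\le C\varepsilon$ on a closed set $\mathcal A_G$ of measure at least $1/2$. Let $d_G(Z)$ be the Frobenius distance from $Z$ to $\mathcal A_G$. Comparing $Z$ with its nearest point in $\mathcal A_G$, Lemma 1 gives, for every $k$,

$$\|\rho_Z(G)-I\|_2\le C\varepsilon\big(\log(2k)+k^{-1/2}d_G(Z)\big).\tag{11}$$

By (4), we can select $N'\le1+2nL$ of the matrices $G_j$ so that every $G_j$ is within $\varepsilon/n$ of a selected one. Replacing $G_j$ by that matrix changes $\rho_Z(G_j)$ by at most $C\varepsilon$. Each $d_G$ is 1-Lipschitz and vanishes with probability at least $1/2$. By (10), the expected maximum of $d_G(Z)$ over the selected matrices is at most $C\sqrt{\log(2N')/n}$. Taking $k=\lceil\log(2N')/n\rceil\le3+n^{-1}\log L$ in (11) completes the proof. $\square$

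## 5 Rigidity properties

For small steps, a rule acts through its linearization $\phi=-D\rho(I)$. This is a linear map on symmetric matrices with

$$\phi(E)+\phi(E)^\top=E.$$

For $\rho_P$ it is $E\mapsto E/2$, and for $\rho_{QR}$ it is $\mathcal T$. Let $\mathcal M$ be the range of $\phi$. Every square matrix $a$ is the sum of $\phi(a+a^\top)\in\mathcal M$ and the skew-symmetric matrix

$$\kappa(a)=a-\phi(a+a^\top).$$

We call $\mathcal K(E,F)=\kappa([\phi(E),\phi(F)])$ the *curvature* of the rule. Section 6 shows that it is the source of drift. Put

$$\Lambda=\max_{\|E\|_F=1}\|\phi(E)\|_F\ge\tfrac12,\qquad\delta=\max_{\|E\|_F=\|F\|_F=1}\|\mathcal K(E,F)\|_F.$$

Since $\kappa$ vanishes on $\mathcal M$, we have, with distances in the Frobenius norm,

$$\|\kappa(a)\|_F\le4\Lambda\,\mathrm{dist}(a,\mathcal M)\quad\text{for all }a,\tag{12}$$

$$\mathrm{dist}([a,b],\mathcal M)\le4\delta\|a\|_F\|b\|_F\quad\text{for }a,b\in\mathcal M.\tag{13}$$

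The next theorem says that small curvature forces a rule to be close to QR in some basis, with only polynomial losses in $n$. Its proof maximizes a trace functional of the kind used by Brockett [2].

**Theorem 3.** If $\delta\le10^{-3}\Lambda^{-2}n^{-7}$, there is an orthogonal $Z$ such that

$$\|Z^\top\phi(ZEZ^\top)Z-\mathcal T(E)\|_F\le72\Lambda^2n^7\delta\,\|E\|_2\le\tfrac1{10}\|E\|_2$$

for every symmetric $E$ with zero diagonal. If $\delta=0$, then $\phi$ is the linearization of $\rho_Z$.

*Proof.* Let $H=\mathrm{diag}(h_1,\dots,h_n)$ with $h_i=2ni^2+i$. The sum $h_i+h_l$ determines $i+l$ and $i^2+l^2$, hence the pair $\{i,l\}$. The differences $h_i-h_j$, $i\ne j$, are therefore distinct nonzero integers.

Write $\mathrm{ad}_a=[a,\cdot\,]$, and regard such operators as $n^2\times n^2$ matrices. Then $\mathcal D=\mathrm{ad}_H$ is symmetric. For $i\ne j$, the matrix $e_{ij}$ is an eigenvector of $\mathcal D$ whose eigenvalue is simple and at distance at least 1 from the others.

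*Choice of the basis.* For invertible $g$, let $\Pi_g$ be the orthogonal projector onto $g\mathcal Mg^{-1}$. Choose an orthogonal $g$ that maximizes $\mathrm{trace}(\Pi_g\mathcal D)$. Conjugating $\phi$ by $g$ preserves $\Lambda$ and $\delta$, so we may assume $g=I$. Put $\Pi=\Pi_I$ and $\Pi^\perp=I-\Pi$.

The derivative of $\Pi_{\exp(ta)}$ at $t=0$ is $\Pi^\perp\mathrm{ad}_a\Pi$ plus its transpose. Maximality thus gives

$$\langle\Pi^\perp\mathrm{ad}_a\Pi,\ \Pi^\perp\mathcal D\Pi\rangle=0\qquad\text{for all skew-symmetric }a.$$

The matrix $H$ differs from $b=\phi(2H)\in\mathcal M$ by a skew-symmetric matrix. Consequently,

$$\|\Pi^\perp\mathcal D\Pi\|_F^2=\langle\Pi^\perp\mathrm{ad}_b\Pi,\ \Pi^\perp\mathcal D\Pi\rangle.$$

Apply (13) to an orthonormal basis of $\mathcal M$, and use $\|b\|_F\le6\Lambda n^4$. This yields

$$\|\Pi^\perp\mathcal D\Pi\|_F\le\|\Pi^\perp\mathrm{ad}_b\Pi\|_F\le4n\delta\|b\|_F\le\theta:=24n^5\Lambda\delta.$$

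By hypothesis, $\Lambda\theta\le0.006$ and $\theta\le0.012$.

*The matrix units.* We have $\|[\mathcal D,\Pi]\|_2\le\theta$. For $i\ne j$, the separation of the eigenvalues gives $\Pi e_{ij}=pe_{ij}+r$ with $r\perp e_{ij}$ and $\|r\|_F\le\theta$. Since $p=\|\Pi e_{ij}\|_F^2=p^2+\|r\|_F^2$, it follows that $\min\{p,1-p\}\le2\theta^2$. So either

$$\|\Pi^\perp e_{ij}\|_F\le\sqrt2\,\theta\qquad\text{or}\qquad\|\Pi e_{ij}\|_F\le\sqrt2\,\theta.$$

In the first case we write $i\to j$.

If both $i\to j$ and $j\to i$, then (12) applied to $e_{ij}-e_{ji}$ gives $1\le8\Lambda\theta$. If neither holds, then $a=\phi(e_{ij}+e_{ji})$ satisfies

$$1=\langle a,\Pi(e_{ij}+e_{ji})\rangle\le4\Lambda\theta.$$

Both conclusions are false, so exactly one of the two relations holds.

*The order.* Suppose that $i\to j$ and $j\to l$. Then $i\ne l$ and $e_{il}=[e_{ij},e_{jl}]$. Applying (13) to $\Pi e_{ij}$ and $\Pi e_{jl}$, we obtain

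$$\mathrm{dist}(e_{il},\mathcal M)\le4\sqrt2\,\theta+4\delta<1/2,$$

so $i\to l$. The relation is therefore a total order. After permuting the basis, we may assume that $i\to j$ exactly when $i<j$. For such pairs, (12) gives

$$\|\phi(e_{ij}+e_{ji})-e_{ij}\|_F=\|\kappa(e_{ij})\|_F\le6\Lambda\theta.$$

Summing over the fewer than $n^2/2$ pairs proves the estimate.

If $\delta=0$, then $\mathcal M$ is $\mathcal D$-invariant, and for $i\ne j$ it contains $e_{ij}$ exactly when $i<j$. Its dimension is $n(n+1)/2$, so it also contains all diagonal matrices. Hence $\phi=\mathcal T$ in this basis. $\square$

Let $\mathcal B_k$ be the set of symmetric matrices of rank at most $k$ and spectral norm at most 1, and put

$$\mu_k=\max_{E\in\mathcal B_k}\|\phi(E)\|_2\ge\tfrac12.$$

**Corollary 2.** Let $2\le k\le n$. Every rule satisfies $\mu_k\ge\frac1{10}\log k$, or else

$$\Lambda\le n^2\quad\text{and}\quad\delta\ge10^{-3}n^{-11}.\tag{14}$$

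*Proof.* Suppose that $\mu_k<\frac1{10}\log k$. Expanding a symmetric matrix in its eigenvectors gives $\Lambda\le n\mu_k\le n^2$. If (14) fails, then Theorem 3 applies.

Let $p=\lfloor k/2\rfloor$, and let $K$ be the $p\times p$ matrix with zero diagonal and $K_{ij}=1/(\pi(j-i))$ otherwise. Hilbert's inequality states that $\|K\|_2\le1$. The matrix $E=K\otimes J_2$, padded with zeros, thus belongs to $\mathcal B_k$ and has zero diagonal. Testing $\mathcal T(K)$ on the vector of ones gives

$$\|\mathcal T(E)\|_2=\|\mathcal T(K)\|_2\ge(\log p-1)/\pi.$$

Since $p\ge k/3$, Theorem 3 yields $\mu_k\ge\pi^{-1}\log k-1$. Adding $2\mu_k\ge1$ gives $\mu_k\ge(3\pi)^{-1}\log k$, a contradiction. $\square$

## 6 The optimal normalization rule

Each alternative in Corollary 2 leads to a hard trajectory. We first show that the Gram matrices can be prescribed. Call a piecewise linear path of symmetric matrices *$L$-admissible* if

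$$G(0)=I,\qquad\|G(t)-I\|_2\le\varepsilon/2,\qquad\int\|\dot G\|_2\,dt\le\varepsilon L.$$

Its *lift* is the solution of

$$\dot X=-X\,\phi(X^\top\dot GX),\qquad X(0)=I.\tag{15}$$

This equation preserves the identity $X^\top GX=I$, so the lift exists along the whole path and $\|X\|_2\le\sqrt2$. Retracing a piece of the path retraces its lift. Moreover, if $X$ solves the differential equation for $G$ and $O$ is orthogonal, then $OX$ solves it for $OGO^\top$.

We call $\max_t\|X(t)-I\|_2$ the *error on the path*.

**Lemma 2.** For every randomized rule and every random $L$-admissible path independent of it, $\mathcal E(\rho,L)$ is at least the expected error on the path.

*Proof.* Put $\Delta(t)=(G(t)-I)/\varepsilon$ and

$$S=\begin{bmatrix}\sqrt{1+\varepsilon}\,I&0\\0&\sqrt{1-\varepsilon}\,I\end{bmatrix},\qquad Y(t)=\frac1{\sqrt2}\begin{bmatrix}(I+\Delta(t))^{1/2}\\(I-\Delta(t))^{1/2}\end{bmatrix}.$$

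Zero columns of $S$ and zero rows of $Y$ may be appended at will. We have $Y^\top Y=I$ and $Y^\top S^\top SY=G$. By (6), the length of $Y$ is at most $L$. Any two values of $Y$ differ by an orthogonal left factor, so sampling $Y$ on a grid gives a problem of length $L$.

For this problem, (3) reads

$$X_j=X_{j-1}-X_{j-1}\phi\big(X_{j-1}^\top(G_j-G_{j-1})X_{j-1}\big)+o(\|G_j-G_{j-1}\|_2),$$

uniformly in $j$. This is a consistent one-step method for (15) with bounded iterates. It converges uniformly as the grid is refined, and Fatou's lemma gives the claim. $\square$

A rule with large $\mu_k$ is exposed by a path that visits many directions.

**Lemma 3.** There is an $e^{Cnk}$-admissible path, independent of the rule, on which every rule has error at least $\min\{1/50,\varepsilon\mu_k/8\}$. For a given deterministic rule, a 1-admissible path suffices.

*Proof.* If $E$ is symmetric of rank at most $2k$, splitting its spectral decomposition gives $\|\phi(E)\|_2\le2\mu_k\|E\|_2$. The usual volume bound, applied to the eigenvector matrix and the eigenvalues, provides a $1/4$-net $\mathcal N\subset\mathcal B_k$ in the spectral norm with $|\mathcal N|\le e^{Cnk}$. It follows that some $E\in\mathcal N$ has $\|\phi(E)\|_2\ge\mu_k/2$.

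Consider the ray $G(t)=I+tE$, $0\le t\le\varepsilon/2$. As long as $\|X-I\|_2\le\eta=1/50$,

$$\|\dot X+\phi(E)\|_2\le\eta\mu_k+2\mu_k(1+\eta)(2\eta+\eta^2)\le\mu_k/4.$$

So either the error exceeds $\eta$, or it is at least $\varepsilon\mu_k/8$ at the end of the ray.

To obtain a path independent of the rule, travel out and back along the ray of every element of $\mathcal N$. Each excursion is 1-admissible and returns the lift to $I$. $\square$

A rule with curvature is exposed by loops.

**Lemma 4.** Suppose that the rule satisfies (14).

(a) Its error is at least $c\min\{1,\varepsilon^2Ln^{-52}\}$ on some $L$-admissible path.

(b) Its expected error is at least $1/2$ on a random $Cn^{103}\varepsilon^{-4}$-admissible path whose law depends only on $n$ and $\varepsilon$.

*Proof.* For $\|E\|_F=\|F\|_F=1$ and $0<\alpha\le\varepsilon/4$, consider the 1-admissible loop

$$I\to I+\alpha E\to I+\alpha E+\alpha F\to I+\alpha F\to I.$$

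Its lift ends at an orthogonal matrix $U(E,F)$. If the lift starts at an orthogonal matrix $O$ instead of $I$, it ends at

$$O\,U(O^\top EO,O^\top FO).\tag{16}$$

The lift follows the vector fields $V_E,V_F,-V_E,-V_F$ for time $\alpha$ each, where $V_E(X)=-X\phi(X^\top EX)$. On $\{\|X\|_2\le2\}$, these fields and their first two derivatives are bounded by $C\Lambda$ in the Frobenius norm. With $a=\phi(E)$ and $b=\phi(F)$, their bracket at $X=I$ is

$$DV_F[V_E]-DV_E[V_F]=[a,b]+\phi(a^\top F+Fa-b^\top E-Eb)=\mathcal K(E,F).$$

The last equality follows on substituting $E=a+a^\top$ and $F=b+b^\top$. Taylor expansion therefore gives

$$\|U(E,F)-I-\alpha^2\mathcal K(E,F)\|_F\le C\alpha^3\Lambda^3.\tag{17}$$

Let $E,F$ be independent and uniform on the Frobenius unit sphere of the symmetric matrices. By bilinearity, $\mathbb E\|\mathcal K(E,F)\|_F^2\ge\delta^2/n^4$. Take $\alpha=c_1\varepsilon n^{-19}$ with a small absolute constant $c_1$. Then (14) and (17) give

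$$\sigma:=\big(\mathbb E\|U(E,F)-I\|_F^2\big)^{1/2}\ge\alpha^2\delta/n^2-C\alpha^3n^6\ge c\varepsilon^2n^{-51}.$$

For (a), fix $E,F$ such that $U=U(E,F)$ has $\|U-I\|_F\ge\sigma$. Then $U$ has an eigenvalue $e^{\mathrm i\vartheta}$ with $\sigma/\sqrt n\le|\vartheta|\le\pi$. Traverse the loops given by $(U^jEU^{-j},U^jFU^{-j})$ for $j=0,\dots,\lfloor L\rfloor-1$. By (16), the lift equals $U^j$ after $j$ loops. The claim follows from

$$\max_{1\le j\le L}|e^{\mathrm ij\vartheta}-1|\ge c\min\{1,L|\vartheta|\}.$$

For (b), traverse $N$ independent random loops, and let $O_j$ be the lift after $j$ of them. The law of $(E,F)$ is invariant under orthogonal conjugation. By (16), $\mathbb EO_j=\bar U^j$, where $\bar U=\mathbb E\,U(E,F)$.

The matrix $\bar U$ is a contraction, and $\mathrm{trace}(I-\bar U)=\sigma^2/2$. It therefore has an eigenvalue $\lambda$ with $|\lambda|\le1$ and $|1-\lambda|\ge\sigma^2/(2n)$. Take $N=\lceil Cn^{103}\varepsilon^{-4}\rceil\ge8n/\sigma^2$. Then $|N^{-1}\sum_{j=1}^N\lambda^j|\le1/2$, and so

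$$\mathbb E\max_j\|O_j-I\|_2\ge\Big\|\frac1N\sum_{j=1}^N\bar U^j-I\Big\|_2\ge\frac12.\qquad\square$$

We can now show that both bounds of Theorem 2 are optimal.

**Theorem 4.** (a) If $L\ge n^{53}/\varepsilon$, then

$$\inf_{\rho\ \mathrm{deterministic}}\mathcal E(\rho,L)\asymp\min\{1,\varepsilon\log n\}.$$

(b) If $\varepsilon\ge2^{-n}$, then for every $L\ge1$,

$$\inf_{\rho\ \mathrm{randomized}}\mathcal E(\rho,L)\asymp\min\big\{1,\ \varepsilon\log n,\ \varepsilon\log(2+n^{-1}\log L)\big\}.$$

*Proof.* The upper bounds follow from Theorem 2 and (5).

For the lower bound in (a), apply Corollary 2 with $k=n$. Use Lemma 3 in the first alternative and Lemma 4(a) in the second. In both cases Lemma 2 gives the claim.

For (b), choose an absolute constant $C_1$ such that the path of Lemma 3 is $e^{C_1nk}$-admissible and that of Lemma 4(b) is $e^{C_1n}$-admissible. This is possible because $\varepsilon\ge2^{-n}$. Set

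$$k=\min\{n,\lfloor(\log L)/(C_1n)\rfloor\}.$$

If $k\le1$, then $n^{-1}\log L<2C_1$ and (5) suffices.

Otherwise both paths are $L$-admissible, and we choose between them by a fair coin. The resulting law does not depend on the rule. By Corollary 2, every realization of the rule has expected error at least $c\min\{1,\varepsilon\log k\}$ on this path. Since $\log k\ge c\log\min\{n,2+n^{-1}\log L\}$, Lemma 2 completes the proof. $\square$

**Remark 2.** The argument also identifies the deterministic rules without drift. If $\delta>0$, then (17) gives $U(E,F)\ne I$ for suitable $E,F$ and small $\alpha$. Some power of this matrix is at distance at least 1 from $I$, and it is reached as in Lemma 4(a). Hence $\sup_L\mathcal E(\rho,L)<1$ forces $\delta=0$. By Theorem 3, $\rho$ then agrees to first order with some $\rho_Z$.

## 7 Conclusions

Linear orthogonal flows can be followed on the sketched Stiefel manifold to accuracy $O(\varepsilon)$ over exponentially long trajectories, provided that the normalization is chosen with care. The nearest $S^\top S$-orthogonal matrix, though optimal for one step, guarantees this accuracy only up to length of order $1/\varepsilon$, and can lose all accuracy at length of order $1/\varepsilon^2$. Sketched QR does not drift, and its factor $\log n$ is unavoidable for deterministic rules over long trajectories. One random rotation of the initial columns gives the optimal error among all randomized rules.

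The lower bounds of Theorem 4 concern guarantees based on the embedding property alone, so a particular distribution of sketches may behave better. We have not optimized the exponent 53, and the best deterministic error for $1/\varepsilon<L<n^{53}/\varepsilon$ remains undetermined. Nonlinear flows are not covered.
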